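# Understanding Gradient Regularization in ReLU Networks: The Forward Difference Escapes the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient regularization (GR) can be computed exactly by double backpropagation, or approximately by a forward or backward finite difference. Experiments favor the forward difference with a long ascent step. A perturbative analysis of diagonal linear networks attributes this to a bias towards the rich regime. We prove a strong form of that explanation for two-layer ReLU networks trained on the logistic loss from a kernel-regime initialization. A long ascent step turns GR into an $\ell_1$ penalty on hidden activations, which keeps acting after the data have been fitted. As a result, per-example sharpness-aware minimization (SAM), a special case of the forward difference, learns the $d$-dimensional XOR problem with zero test error from $O(d)$ samples in polynomial time. With the same network, initialization, learning rate and penalty, the exact gradient and the backward difference need $\tilde\Omega(d^2)$ samples. When the signal is weak, the gap exceeds any fixed power of $d$. For general targets, the forward difference obeys a generalization bound independent of width and initialization scale. With vanishing added noise and enough steps, it competes with every function of bounded variation norm.

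## 1 Introduction

Penalizing the gradient norm of the training loss often improves generalization (Barrett & Dherin, 2021; Zhao et al., 2022). Karakida et al. (2022) found that the improvement depends on how the penalty is differentiated. A forward finite difference with a long ascent step beat both the backward difference and double backpropagation (DB). The best results appeared near the setting where the forward difference coincides with SAM (Foret et al., 2021). To explain this, they showed that the forward difference reduces the effective initialization scale of a diagonal linear network (DLN), which moves it towards the rich regime.

That analysis leaves three questions open. First, a DLN is linear in its input, so it cannot show whether GR makes a network learn nonlinear features. Second, the analysis assumes convergence and a small penalty, and the effect it finds is correspondingly small. It does not say whether GR can take a network out of the kernel regime. Third, it gives no bound on test error, and hence no proof that one algorithm needs fewer samples than another.

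We answer these questions for two-layer ReLU networks with a trained first layer, batch size one and a normalized ascent step.

- **What the forward difference computes.** With a long ascent step, it penalizes the activations of the neurons that vote for the wrong class (Section 3). For SAM, we obtain the implicit bias and a convergence rate on every dataset, at every width and initialization scale (Section 4.1).
- **A separation in sample complexity.** SAM learns XOR with signal strength $\zeta$ from $O(d)$ samples in polynomial time. SGD, DB, the backward difference and the forward difference with a short step all need $\tilde\Omega(d^2/\zeta^4)$ samples (Section 4.2).
- **General targets.** We prove a generalization bound and, with added noise, an oracle inequality for the forward difference. For parities of even degree $k\ge4$, the separation becomes $\tilde O(d)$ against $\tilde\Omega(d^k)$, without an efficient bound on the running time (Section 5).

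In this setting, the benefit of the forward difference comes from the way it departs from the gradient it approximates.

## 2 Preliminaries

### 2.1 Gradient Regularization

We are given $n$ examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $y_i\in\{\pm1\}$. Each step draws one of them uniformly and independently. Its loss is
$$\mathcal L(W)=\ell\big(yf(x;W)\big),\qquad \ell(m)=\log(1+e^{-m}).$$
We write $c(m)=-\ell'(m)=1/(1+e^m)$. Following Zhao et al. (2022), the regularized loss is
$$\mathcal L(W)+\gamma\|\nabla\mathcal L(W)\|,\qquad\gamma\ge0. \tag{1}$$

The training and test losses are denoted by $L_{\rm train}$ and $L_{\rm test}$. The test error is $\mathbb P(yf(x)\le0)$. Norms are Euclidean or Frobenius unless marked otherwise. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

### 2.2 Algorithms

All algorithms have the form $W_{t+1}=W_t-\eta G(W_t)$.

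**Finite difference:** For a step length $\rho\neq0$, put $q=\gamma/\rho$ and
$$G(W)=\nabla\mathcal L(W)+q\left[\nabla\mathcal L\Big(W+\rho\frac{\nabla\mathcal L(W)}{\|\nabla\mathcal L(W)\|}\Big)-\nabla\mathcal L(W)\right]. \tag{2}$$
We set $G=0$ if $\nabla\mathcal L=0$. This is forward GR (F-GR) for $\rho>0$ and backward GR (B-GR) for $\rho<0$. F-GR with $q=1$ is SAM.

**Double backpropagation:** Here $G$ is the gradient of (1) given by automatic differentiation. It is the true gradient for almost every $W$. The case $\gamma=0$ is SGD.

Karakida et al. use the penalty $\frac\gamma2\|\nabla\mathcal L\|^2$ with a constant step $\varepsilon$. This corresponds to $\rho=\varepsilon\|\nabla\mathcal L\|$ and $q=\gamma/\varepsilon$, and we call it the *squared version*. Our lower bound covers both versions of DB and B-GR. Our upper bounds are for constant $\rho$.

### 2.3 Related Work

The implicit bias of GR and SAM in diagonal networks was studied by Andriushchenko & Flammarion (2022) and Karakida et al. (2022). For smooth losses, Wen, Ma & Li (2023) showed that per-example SAM with a small radius reduces the Hessian trace near a manifold of minimizers. Wen, Li & Ma (2023) showed that the flattest bias-free two-layer ReLU interpolators generalize on XOR. Vardhan et al. (2026) relate flatness to generalization for multi-index models. These flatness results concern the minimizers, whereas we analyze the iterates.

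The closest dynamical result is by Chen et al. (2023). They separate SAM from SGD in a signal-plus-noise model with small initialization, using the fact that an ascent step can switch neurons off. We use the same effect. Andriushchenko et al. (2023) connected a first-order form of it to low-rank features. Dauphin et al. (2024) explained differences between SAM and gradient penalties through the second derivative of the activation. Arnaboldi et al. (2024) showed that an extra step of either sign speeds up one-pass learning of single-index models. We know of no earlier sample-complexity separation of the forward difference from both DB and the backward difference in a nonlinear network.

XOR is a standard test of feature learning. Wei et al. (2019) proved a gap of $d$ against $d^2$ between norm-regularized global minimizers and the neural tangent kernel (NTK). The best polynomial-time guarantee we know for gradient-trained ReLU networks uses $d\,\mathrm{polylog}(d)$ fresh samples and a small initialization (Glasgow, 2024). Theorem 4.2 needs $O(d)$ samples and allows any initialization scale.

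Our lower bound adapts the perceptron argument of Ji & Telgarsky (2020). The projection in Theorem 4.1 resembles the implicit bias of subgradient methods for subspace recovery (Giampouras et al., 2022). Section 5 uses the variation norm of Barron (1993) and Bach (2017). It also uses the familiar idea that noise gives global optimization (Raginsky et al., 2017; Wei et al., 2019).

## 3 Computational Aspect

We study the network
$$f(x;W)=\frac{\alpha}{\sqrt N}\sum_{j=1}^N a_j\,\sigma(w_j\cdot x),\qquad \sigma(z)=\max(z,0),\quad\sigma'(z)=\mathbf 1[z>0].$$
Half of the $a_j$ are fixed at $+1$ and half at $-1$. The choice $\alpha=1$ with independent $w_j(0)\sim\mathcal N(0,I_d)$ is the NTK scaling. Larger $\alpha$ makes training lazier (Chizat et al., 2019). The output weight, ascent length and descent length per neuron are
$$\beta=\alpha/\sqrt N,\qquad \kappa=\rho/\sqrt N,\qquad h=\eta\beta .$$

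For an example $(x,y)$, define the total activation of the neurons that vote against its label:
$$\Omega(W)=\beta\sum_{j:\,a_j=-y}\sigma(w_j\cdot x).$$

**Lemma 3.1.** *Let $\rho>0$, and suppose that $w_j\cdot x\le\kappa$ for every $j$ with $a_j=y$. Then F-GR computes*
$$G=(1-q)\nabla\mathcal L+q\,\omega\,\nabla\Omega \tag{3}$$
*for a scalar $\omega$ with $\max\{\tfrac12,\,1-e^{-\beta\kappa}\}\le\omega\le1$.*

*Proof.* Put $z_j=w_j\cdot x$ and let $A$ be the number of active neurons. If $A=0$, both sides vanish. Otherwise the preactivations at the perturbed point are
$$z_j'=z_j-ya_j\,\mathbf 1[z_j>0]\,\rho/\sqrt A. \tag{4}$$
Since $\rho/\sqrt A\ge\kappa$, all neurons with $a_j=y$ are inactive there. The other neurons keep their gates. The gradient at that point is therefore $c(m')\nabla\Omega$, where $m'$ is the margin there. If $\nabla\Omega\ne0$, then $m'\le-\beta\kappa$, and we take $\omega=c(m')$. Otherwise we take $\omega=1$. ∎

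The second term of (3) does not decay as the margin $m$ grows. In contrast, the updates of DB and B-GR are bounded by a multiple of $c(m)\le e^{-m}$. They almost stop once the data are fitted, and a wide network fits the data before its features move. The next section proves the consequences of this difference.

## 4 Implicit Bias of GR

### 4.1 Arbitrary Data

For SAM, Lemma 3.1 gives
$$w_j\leftarrow w_j-h\,\omega\,\mathbf 1[a_j=-y]\,\mathbf 1[w_j\cdot x>0]\,x. \tag{5}$$
Each neuron thus runs a perceptron that tries to be silent on the opposite class. For $a\in\{\pm1\}$, define
$$\mathcal K_a=\{w:\ w\cdot x_i\le0\text{ whenever }y_i=-a\},\qquad P_a(w)=\frac1n\sum_{i:\,y_i=-a}\sigma(w\cdot x_i).$$
Let $E_a$ be the span of the inputs with label $-a$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Hence every dataset has a constant $\mu\in(0,1]$ such that
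$$P_a(w)\ge\mu\,\mathrm{dist}(w,\mathcal K_a)\qquad\text{for all }w\text{ and }a. \tag{6}$$

**Theorem 4.1.** *Take any dataset, any $N$, any $\alpha>0$, and any initialization with $\max_j\|w_j(0)\|\le R$. Run SAM for $T\ge8R/(\mu h)$ steps with $\kappa^2\ge R^2+h^2T$. Then the component of $w_j$ orthogonal to $E_{a_j}$ never changes. With probability at least $1-\delta$,*
$$\max_j\ \mathrm{dist}\big(w_j(T),\mathcal K_{a_j}\big)\le\frac{8h}{\mu}\log\frac{129N}{\mu^2\delta}. \tag{7}$$
*In particular, if $\mathcal K_a=E_a^\perp$ for both signs, each $w_j(T)$ is within this distance of the projection of $w_j(0)$ onto $E_{a_j}^\perp$.*

The proof is in Section A.1. The condition $\mathcal K_a=E_a^\perp$ says that the class $-a$ surrounds the origin within its own span. In that case SAM erases every direction in which the opposite class varies, however lazy the initialization is.

### 4.2 Parity Model

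#### 4.2.1 Setting

Fix $k\ge2$ and a signal strength $\zeta\in(0,1]$. For $b$ uniform on $\{\pm1\}^d$, let
$$x=\frac{(\zeta b_1,\dots,\zeta b_k,\ b_{k+1},\dots,b_d)}{\sqrt D},\qquad D=d-k+k\zeta^2,\qquad y=b_1\cdots b_k .$$
The usual XOR problem is $k=2$, $\zeta=1$. The training examples are independent, and the $w_j(0)$ are independent $\mathcal N(0,I_d)$ vectors. All the algorithms are rotation equivariant, so the results also hold after an unknown rotation of the inputs.

#### 4.2.2 Results

**Theorem 4.2 (forward difference).** *There is an absolute constant $C$ with the following property. Let $k=2$, $\alpha>0$, $n\ge Cd$ and $N\to\infty$. Suppose that $n$, $N$, $1/\zeta$ and $1/h$ are at most polynomial in $d$, and that*
$$h\le\frac{\zeta^2}{d\log^2d},\qquad \frac{Cd}{\zeta h}\le T\le\frac1{2h^2}.$$
*Suppose also that $\kappa\ge3\sqrt d$, or that $\kappa\min(1,\beta)\ge\log^2d$. Then, with high probability, $T$ steps of SAM give*
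$$y\,f(x;W_T)\ge\frac{\alpha\zeta}{8}\sqrt{\frac Nd}\qquad\text{for every }(x,y)\text{ in the support.}$$
*In particular, the test error is zero.*

The proof is in Section A.2. The sample size does not depend on the width, the scale or the signal strength. No weight decay, added noise or second training phase is used.

The ascent step has relative length $\rho/\|W_0\|\approx\kappa/\sqrt d$. For $\beta\ge1$, a relative length of $d^{-1/2}\log^2d$ is therefore enough.

Next we show that the other algorithms fail.

**Theorem 4.3 (exact gradient, backward difference and short steps).** *Fix $k\ge2$ and $K\ge1$. There is a constant $K'$ with the following property. Let*
$$\zeta\ge d^{-K},\qquad N\ge d^{K'},\qquad n=o\!\left(\frac{(d/\zeta^2)^k}{\log^4d}\right).$$
*Consider these algorithms:*

1. *DB in either version, with any $\gamma\ge0$. Put $Q=1+\gamma\alpha^2$.*
2. *B-GR in either version, with any step length and $|q|\le d^K$. Put $Q=1+|q|$.*
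3. *F-GR with $\rho\le\log^2d$ and $q\le d^K$. Put $Q=1+q$.*

*With high probability over the sample and $W_0$, the following holds simultaneously for all these algorithms, all $\alpha\ge1$, all $\eta\le1/(\alpha Q)$ and all orders of the examples. Every iterate with $\eta\alpha Q\,t\le\exp(\alpha\log^2d)$ satisfies*
$$\text{test error}\ge2^{-k}-o(1),\qquad L_{\rm test}>\log2 .$$
*During this period, the current training example is misclassified at most $O\big(n\log^2d/(\eta\alpha)\big)$ times. The conclusions persist if one adds perturbations to the updates whose partial sums have norm at most $1$.*

The proof is in Section B. These algorithms fit the training set, yet their test loss is worse than that of the zero function.

The two theorems apply to a common choice of hyperparameters. For $k=2$ and a sufficiently large $K'$, take
$$\alpha=1,\quad N\asymp d^{K'},\quad \gamma=|\rho|=3\sqrt{Nd},\quad \eta=\frac1{1+\gamma},\quad T=\Big\lceil\frac{Cd}{\zeta h}\Big\rceil.$$
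All of these are polynomially bounded. With $\lceil Cd\rceil$ samples, the forward difference makes no test errors. Reversing the sign of $\rho$, or differentiating the same penalty exactly, gives test error at least $1/4-o(1)$. For $\zeta=d^{-K}$, this failure persists up to nearly $d^{2+4K}$ samples.

## 5 Implicit Norm Regularization

Theorem 4.2 uses the fact that each XOR class lies in a hyperplane. We now consider classes that spread in every direction. By (3), F-GR with a long step is SGD on
$$J(W)=(1-q)L_{\rm train}(W)+q\,\bar\Omega(W),\qquad \bar\Omega(W)=\beta\sum_jP_{a_j}(w_j), \tag{8}$$
up to the factor $\omega$.

**Assumption 5.1.** There is $\mu_0\in(0,1]$ such that, for both labels $a$ and all $w$,
$$\frac{\mu_0\|w\|}{\sqrt d}\le\mathbb E\big[\mathbf 1[y=a]\,\sigma(w\cdot x)\big]\le\frac{\|w\|}{\mu_0\sqrt d}.$$

This holds for uniform inputs on the sphere or the normalized cube if both labels have conditional probability bounded away from zero. It also holds for noiseless parities with even $k\ge4$ and $\zeta=1$ (Section C.4).

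Under this assumption, $\bar\Omega$ is comparable to the sum of the neuron norms. This is the nonlinear counterpart of the $\ell_1$ norm in a DLN. The associated variation norm of a function $g$ is
$$\|g\|_{\mathcal B}=\inf\Big\{|\nu|(\mathbb S^{d-1}):\ g(x)=\int\sigma(\sqrt d\,u\cdot x)\,d\nu(u)\Big\},$$
where $\nu$ ranges over signed measures. Put $\vartheta=\sqrt{d\log n/n}$.

**Theorem 5.2.** *Under Assumption 5.1, there are constants $C_1,C_2$ depending only on $\mu_0$ with the following property. If $n\ge2$ and $C_1\vartheta\le1/2$, then with probability at least $1-1/n$ over an i.i.d. sample, both statements below hold for every $W_0\ne0$.*

*(a) For any $N$ and $\alpha$, run F-GR with $q\in(0,1]$, $\eta\alpha^2\le1$ and $\|W_0\|^2\le\eta T\le\kappa^2/4$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,\big|L_{\rm test}(W_t)-L_{\rm train}(W_t)\big|\le\frac{C_2\vartheta}{q}.$$

*(b) Let $N\ge n$, $q=C_1\vartheta$, $\kappa\ge2\|W_0\|$ and $\delta>0$. Add $\sqrt{2\eta\tau}\,Z_t$ to each F-GR update, where the $Z_t$ are independent standard Gaussian matrices. There are $\tau>0$ and $M<\infty$ with the following property. For every sufficiently large $\alpha$, and then every sufficiently small $\eta$, the iterate at $T=\lceil M/(\eta\alpha)\rceil$ satisfies, with probability at least $1-\delta$,*
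$$L_{\rm test}(W_T)\le\inf_g\big\{L_{\rm test}(g)+C_2\,\vartheta\,(1+\|g\|_{\mathcal B})\big\}.$$

The proof is in Section C. Part (a) needs polynomially many steps and no noise. Part (b) is a statistical guarantee only: $\tau$, $M$ and the thresholds depend on the sample and $W_0$, and we give no efficient bounds on them.

The accumulated noise in (b) has norm $O_{\mathbb P}(\alpha^{-1/2})$ as $\alpha\to\infty$. Theorem 4.3 therefore applies to DB and B-GR run with the same noise for the same number of steps. On parities of even degree $k\ge4$, they need $\tilde\Omega(d^k)$ samples. F-GR reaches test loss $O(\vartheta\log(1/\vartheta))$, so $\tilde O(d)$ samples suffice for it.

## 6 Discussion

Three computations of one penalty can have sample complexities that differ by any power of the dimension. The exact gradient and the backward difference vanish on well-fitted examples and leave the network in the kernel regime. The forward difference evaluates the loss at a point where the example is misclassified, so it continues to reshape the neurons. Both the sign and the length of the step matter, in agreement with the experiments of Karakida et al.

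The results have several limits. We train one layer with batch size one. The polynomial-time learning theorem uses noiseless XOR, and the oracle inequality has no efficient time bound. The lower bound does not cover learning rates above $1/(\alpha Q)$ or unlimited training time, either of which may let SGD leave the kernel regime. Lemma 3.1 also applies to a constant $\varepsilon$, but $\varepsilon$ must then be exponentially large in the margin.

The most useful next step would be a polynomial-time analysis of (8) under label noise. It is also open where the transition occurs between the short steps of Theorem 4.3 and the long steps of Theorem 4.2.

# Appendices

## A Analysis of the Forward Difference

### A.1 Proof of Theorem 4.1

A step of the form (5) increases $\|w_j\|^2$ by at most $h^2$. By induction, $\|w_j(t)\|\le\kappa$ for $t\le T$, so Lemma 3.1 applies at every step. The increments of $w_j$ lie in $E_{a_j}$, which proves the first claim.

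The rest is a drift argument in the style of Hajek (1982). It uses only (5) with $\omega\in[1/2,1]$.

Fix $j$. Let $p$ be the projection of $w_j(t)$ onto $\mathcal K_{a_j}$, and put $r_t=\|w_j(t)-p\|$. Every input of the class $-a_j$ satisfies $p\cdot x\le0$, so
$$r_{t+1}^2\le\|w_j(t+1)-p\|^2\le r_t^2-h\,\mathbf 1[y=-a_j]\,\sigma(w_j(t)\cdot x)+h^2 .$$
Write $\mathbb E_t$ for the expectation over the example at step $t$. By (6),
$$\mathbb E_t\,r_{t+1}^2\le r_t^2-h\mu r_t+h^2.$$
We also have $|r_{t+1}-r_t|\le h$. Put $\lambda=\mu/(8h)$ and consider two cases.

If $r_t\ge2h/\mu$, the inequality $r_{t+1}-r_t\le(r_{t+1}^2-r_t^2)/(2r_t)$ gives $\mathbb E_t(r_{t+1}-r_t)\le-h\mu/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_t\,e^{\lambda(r_{t+1}-r_t)}\le1-\frac{\mu^2}{32}+\frac{\mu^2}{64}=1-\frac{\mu^2}{64}.$$

If $r_t<2h/\mu$, then $e^{\lambda r_{t+1}}\le e^{3/8}<2$.

Combining the cases and iterating gives
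$$\mathbb E\,e^{\lambda r_T}\le e^{\lambda R-\mu^2T/64}+\frac{128}{\mu^2}\le\frac{129}{\mu^2}.$$
Markov's inequality and a union bound over $j$ yield (7). If $\mathcal K_{a_j}=E_{a_j}^\perp$, the projection $p$ is constant in time, which proves the last claim. ∎

### A.2 Proof of Theorem 4.2

#### A.2.1 Geometry of the sample

Let $e_a=(e^{(1)}+a\,e^{(2)})/\sqrt2$, where $e^{(l)}$ are the coordinate vectors. Given $y=a$, the input is
$$x=D^{-1/2}\Big(\sqrt2\,\zeta\,b_1e_a+\sum_{l\ge3}b_le^{(l)}\Big), \tag{S.1}$$
with $\tilde b=(b_1,b_3,\dots,b_d)$ uniform. The vector $\tilde b$ is independent of $y$, and $E_a\subseteq e_a^\perp$.

For a unit vector $u\in\mathbb R^{d-1}$, the variable $u\cdot\tilde b$ is symmetric, with variance $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P(|u\cdot\tilde b|\ge1/2)\ge3/16$. Hence
$$\mathbb E\big[\mathbf 1[y=-a]\min\{\sigma(u\cdot\tilde b),1\}\big]\ge\frac3{128}.$$

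By symmetrization and contraction, the largest downward deviation of the empirical mean over unit vectors $u$ has expectation at most $2\sqrt{d/n}$. It has bounded differences $1/n$. For $n\ge Cd$, the empirical mean is thus at least $1/128$ for all $u$ and both signs, with high probability.

Now take $w\in e_a^\perp$ and $x$ in the class $-a$. By (S.1), $w\cdot x=\tilde w\cdot\tilde b/\sqrt D$ for a vector $\tilde w$ with $\|\tilde w\|\ge\zeta\|w\|$. Since $P_a$ is invariant under translation along $e_a$, we obtain
$$\mathcal K_a=E_a^\perp=\mathbb R e_a,\qquad\text{and (6) holds with }\ \mu=\frac{\zeta}{128\sqrt d}.$$
With high probability, we can also take $R=2\sqrt d$.

#### A.2.2 Length of the ascent step

If $\kappa\ge3\sqrt d$, then $\kappa^2\ge R^2+h^2T$, and Theorem 4.1 applies directly.

Suppose instead that $\kappa\min(1,\beta)\ge\log^2d$. Let $\bar w_j(t)$ follow (5) with $\omega=1$, using the same initialization and examples. It depends only on $w_j(0)$, the labels, the sampled indices and the inputs of the class $-a_j$. Also, $\|\bar w_j(t)\|^2\le4d+1$.

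Conditionally on these quantities, an input $x_i$ of the class $a_j$ still has the law (S.1). So $\bar w_j(t)\cdot x_i$ is a Rademacher sum with variance at most $9$ for large $d$. By Hoeffding's inequality and a union bound over polynomially many triples $(i,j,t)$, with high probability
$$\bar w_j(t)\cdot x_i\le\log^2d-1\qquad\text{whenever }y_i=a_j,\ t\le T. \tag{S.2}$$

Put $\Delta_j=w_j-\bar w_j$, and suppose that $\|\Delta_j\|\le1$ for all $j$ up to time $t$. By (S.2), Lemma 3.1 applies at step $t$. Monotonicity of $\sigma'$ gives
$$\big(\sigma'(w_j\cdot x)-\sigma'(\bar w_j\cdot x)\big)\,\Delta_j\cdot x\ge0.$$
Together with $1-\omega\le e^{-\beta\kappa}$, this yields
$$\|\Delta_j(t+1)\|^2\le\|\Delta_j(t)\|^2+2he^{-\beta\kappa}+h^2 .$$
These increments sum to at most $1/2+o(1)$, which closes the induction.

Thus SAM follows (5) up to time $T$ with high probability. To obtain (7), apply the drift argument of Section A.1 to the process that follows SAM until the hypothesis of Lemma 3.1 first fails, and follows (5) with $\omega=1$ afterwards.

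#### A.2.3 Evaluation of the margin

Taking $\delta=1/d$ in (7) gives, uniformly in $j$,
$$\|w_j(T)-g_je_{a_j}\|=O\Big(\frac{h\sqrt d\log d}{\zeta}\Big)=o\Big(\frac{\zeta}{\sqrt d}\Big),\qquad g_j=w_j(0)\cdot e_{a_j}.$$
The $g_j$ are independent standard Gaussians. Each of the four sums $\sum_{j:\,a_j=a}\sigma(\pm g_j)$ has mean $N/(2\sqrt{2\pi})$, and so exceeds $N/8$ with high probability.

Every $(x,y)$ in the support has $e_{-y}\cdot x=0$ and $|e_y\cdot x|\ge\sqrt2\,\zeta/\sqrt d$. Therefore
$$yf(x;W_T)\ge\beta N\Big(\frac{\sqrt2}{8}-o(1)\Big)\frac{\zeta}{\sqrt d}.$$
Since $\beta N=\alpha\sqrt N$, the theorem follows. ∎

## B Proof of Theorem 4.3

We first show that the iterates stay in a ball around $W_0$. We then show that every network in this ball generalizes poorly.

Write $F=f/\alpha$, $F_0=F(\cdot\,;W_0)$, $\Lambda=\log^2d$ and $\xi=2N^{-1/8}$. The function $F$ is $1$-Lipschitz in $W$. Constants in this section depend only on $k$ and $K$. Since $n\le d^{k(1+2K)}$, a large $K'$ makes $N$ exceed any fixed polynomial in $n$ and $d$.

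### B.1 Properties of the Initialization

Call a unit vector $x$ *regular* if at most $N^{3/4}$ neurons have $|w_j(0)\cdot x|\le N^{-1/4}$. The expected number is at most $0.8N^{3/4}$. By Chernoff's bound, each $x$ is regular except with probability $e^{-\Omega(N^{3/4})}$.

If $\|W-W_0\|\le N^{1/8}$, at most $N^{3/4}$ neurons have moved by more than $N^{-1/4}$. So at most $2N^{3/4}$ gates have changed at a regular $x$. Only these neurons contribute to the remainder
$$\mathrm{Rem}(x)=F(x;W)-F_0(x)-\langle\nabla F_0(x),W-W_0\rangle,$$
and each contributes at most $\|w_j-w_j(0)\|/\sqrt N$. By Cauchy–Schwarz, at a regular $x$,
$$\|\nabla F(x;W)-\nabla F_0(x)\|\le\xi,\qquad|\mathrm{Rem}(x)|\le\xi\|W-W_0\|. \tag{S.3}$$
At any unit $x$, we have $|\mathrm{Rem}(x)|\le\|W-W_0\|$.

The kernel $\Theta_N(x,x')=\langle\nabla F_0(x),\nabla F_0(x')\rangle$ has variance at most $1/N$. Its mean is $\Theta(x\cdot x')$, where
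$$\Theta(u)=\frac u4+\frac{u\arcsin u}{2\pi}.$$

Put $\phi_i=y_i\nabla F_0(x_i)$. With high probability, the following three properties hold.

- **(I1)** Every $x_i$ is regular and activates at least $0.24N$ neurons with $a_j=y_i$. This follows from Chernoff's bound.
- **(I2)** $|F_0(x_i)|\le\Lambda/2$ for all $i$. This follows from Gaussian concentration, because $F_0(x_i)$ is centered and $1$-Lipschitz in $W_0$.
- **(I3)** The Gram matrix of the $\phi_i$ has smallest eigenvalue at least a constant $c_0>0$.

To prove (I3), note that $|x_i\cdot x_{i'}|\le d^{-1/4}$ for all $i\ne i'$ with high probability. Choose an even constant $p$ with $nd^{-p/4}\le1/2$. The matrix with entries $(x_i\cdot x_{i'})^p$ then dominates $I/2$.

All Taylor coefficients of $\Theta$ are nonnegative, and that of $u^p$ is positive. By the Schur product theorem, the matrix with entries $\Theta(x_i\cdot x_{i'})$ dominates a positive constant times $I$. Replacing $\Theta$ by $\Theta_N$ changes it by $O_{\mathbb P}(n/\sqrt N)$ in Frobenius norm. The signs $y_i$ do not affect the eigenvalues.

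### B.2 The Iterates Stay in the Kernel Regime

By (I3), there is a matrix $U$ with
$$\langle\phi_i,U\rangle=5\Lambda\ \text{ for all }i,\qquad\|U\|\le B_0:=5\Lambda\sqrt{n/c_0}.$$
Put $B=4B_0$. Choose $K'$ large enough that $\Lambda+B\le N^{1/8}/20$ and $d^K\xi B\to0$.

**Lemma B.1.** *Let $\|W-W_0\|\le B$, and put $\tilde m=y_iF(x_i;W)$. On example $i$, each algorithm in Theorem 4.3 satisfies $-G=\alpha\lambda(\phi_i+e)$, where*
$$c(\alpha\tilde m)\le\lambda\le Q\min\{1,e^{\alpha(\Lambda-\tilde m)}\},\qquad\|e\|\le4d^K\xi .$$

*Proof.* Write $m=\alpha\tilde m$ and $c=c(m)$.

*DB.* The norm $\|\nabla F\|\le1$ depends only on the gates, so its derivative is zero. Thus $-G=\alpha\lambda\,y_i\nabla F$. The coefficient is
$$\lambda=c+\gamma\alpha\,\ell''(m)\|\nabla F\|$$
for (1), and $\lambda=c\big(1+\gamma\alpha^2\ell''(m)\|\nabla F\|^2\big)$ for the squared version. The claim follows from $0\le\ell''\le c\le1$ and (S.3).

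*Finite differences.* Let primes denote values at the perturbed point. Then
$$-G/\alpha=(1-q)\,c\,y_i\nabla F+q\,c'\,y_i\nabla F' .$$
Formula (4) holds for both signs of $\rho$. It shows that $c'\ge c$ for forward steps and $c'\le c$ for backward steps.

Suppose first that $|\rho|\le N^{1/8}/2$, so that (S.3) applies at both points. Take $\lambda=c+q(c'-c)\ge c$. Both $|1-q|c$ and $|q|c'$ are at most $Q\lambda$, so $\|e\|\le2Q\xi$. For backward steps, $\lambda\le Qc$. For forward steps, $\lambda\le Qc'$ and $\tilde m'\ge\tilde m-\rho\ge\tilde m-\Lambda$. Either way, the upper bound on $\lambda$ follows.

It remains to treat backward steps with $|\rho|>N^{1/8}/2$. By (I1) and the bound on changed gates, at least $N/5$ neurons with $a_j=y_i$ are active. Then (4) gives $\tilde m'\ge\tilde m+|\rho|/5$. Since $|\tilde m|\le\Lambda+B$,
$$c'/c\le2\exp\big(\alpha|\tilde m|-\alpha|\rho|/5\big)\le2\exp(-N^{1/8}/20)\le\xi .$$
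We can therefore take $\lambda=Qc$, with $\|e\|\le2\xi$. ∎

Write $W_t=W_0+\Delta_t+\Xi_t$, where $\Xi_t$ is the accumulated perturbation and $\|\Xi_t\|\le1$. Suppose that $\|\Delta_t-U\|\le2B_0$. Then $\|W_t-W_0\|\le B$, and (I2) and (S.3) give
$$\langle\phi_i,\Delta_t\rangle\le\tilde m_t+\Lambda/2+1+\xi B.$$
We have $\Delta_{t+1}=\Delta_t+\eta\alpha\lambda_t(\phi_i+e_t)$, with $\eta\alpha\lambda_t\le1$ and $\|e_t\|B=o(1)$. Expanding the square shows that, for large $d$,
$$\|\Delta_{t+1}-U\|^2\le\|\Delta_t-U\|^2+2\eta\alpha\lambda_t\,(\tilde m_t-4\Lambda). \tag{S.4}$$

The last term is nonpositive if $\tilde m_t\le4\Lambda$. Otherwise it is at most $\eta\alpha Q\,e^{-3\alpha\Lambda}$, because $2ue^{-\alpha u}\le1$ for $u\ge0$. Over the allowed period, these increases sum to at most $1$. Hence $\|\Delta_t-U\|^2\le B_0^2+1$ by induction, and
$$\|W_t-W_0\|\le B,\qquad B^2=O(n\log^4d)=o\big((d/\zeta^2)^k\big).$$

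At a step with $\tilde m_t\le0$, we have $\lambda_t\ge1/2$. By (S.4), the squared distance then drops by at least $4\eta\alpha\Lambda$. This gives the bound on the number of mistakes.

### B.3 No Network in the Ball Generalizes

All suprema below are over $\|W-W_0\|\le B$. The symbol $o_{\mathbb P}$ refers to the randomness of $W_0$.

Write $F=F_0+g+\mathrm{Rem}$, where $g(x)=\langle\nabla F_0(x),W-W_0\rangle$. Section B.1 gives
$$\sup_W\mathbb E_x|\mathrm{Rem}|\le\xi B+B\,\mathbb P_x(x\text{ is not regular})=o_{\mathbb P}(1). \tag{S.5}$$

#### B.3.1 Spectrum of the kernel

The Walsh functions $\chi_S=\prod_{l\in S}b_l$ diagonalize the integral operator of $\Theta$. The eigenvalues are
$$\theta_S=\mathbb E\Big[\Theta\Big(\sum_ls_lb_l\Big)\chi_S\Big],$$
where $s_l=\zeta^2/D$ for $l\le k$ and $s_l=1/D$ otherwise.

Take $S'\subseteq S$ of fixed size $p$. Averaging over the bits in $S'$ produces a $p$-th order difference of $\Theta$. The sum over the other bits lies in $[-1/4,1/4]$ except with probability $e^{-\Omega(d)}$, and $\Theta$ is smooth on $[-1/2,1/2]$. Hence
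$$|\theta_S|\le C_p\prod_{l\in S'}s_l+e^{-\Omega(d)}.$$

Let $\Pi$ project onto the $\chi_S$ with $S\supseteq\{1,\dots,k\}$. Choose a constant $p$ with $B^2d^{-p}\to0$, and let $\Pi'$ project onto the $\chi_S$ with $|S|\ge p$.

For any orthogonal projection $P$, we have $\|Pg\|_{L^2}^2\le B^2\|P\Theta_NP\|_{\rm op}$. The Hilbert–Schmidt norm of $\Theta_N-\Theta$ is $O_{\mathbb P}(N^{-1/2})$. Therefore
$$\sup_W\|\Pi g\|_{L^2}=o_{\mathbb P}(1),\qquad\sup_W\|\Pi'g\|_{L^2}=o_{\mathbb P}(1). \tag{S.6}$$

#### B.3.2 The label component is small

Call the $2^k$ inputs that share $b_{k+1},\dots,b_d$ an *orbit*. Then $\Pi F(x)$ equals $y$ times the average of $yF$ over the orbit of $x$. In particular, $\Pi$ is a contraction in $L^1$.

If $x$ and $x'$ differ only in $b_1$, then
$$\mathbb E_{W_0}\big(F_0(x)-F_0(x')\big)^2\le\|x-x'\|^2\le4/D.$$
Pairing the points of each orbit in this way gives $\mathbb E_x|\Pi F_0|=o_{\mathbb P}(1)$. Combined with (S.5) and (S.6), this yields a deterministic sequence $\delta_d\to0$ such that, with high probability,
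$$\sup_W\mathbb E_x|\Pi F|\le\delta_d^3. \tag{S.7}$$

#### B.3.3 The output is rarely small

We claim that
$$\sup_W\mathbb P_x(|F|\le\delta_d)=o_{\mathbb P}(1). \tag{S.8}$$

Split the coordinates into $p$ blocks of nearly equal size, and draw two independent inputs $x^0,x^1$. For $\iota\in\{0,1\}^p$, let $x^\iota$ take its $l$-th block from $x^{\iota_l}$. Each $x^\iota$ has the input law. Define
$$\square F=\sum_\iota(-1)^{|\iota|}F(x^\iota).$$
This operator annihilates $\chi_S$ when $|S|<p$, because such an $S$ misses a block. By (S.5) and (S.6), $\sup_W\mathbb E|\square(F-F_0)|=o_{\mathbb P}(1)$.

Applying Cauchy–Schwarz once per block gives the first inequality below. The second holds for any fixed $u>0$ by Markov's inequality:
$$\begin{aligned}\mathbb P_x(|F|\le\delta_d)^{2^p}&\le\mathbb P\big(|F(x^\iota)|\le\delta_d\text{ for all }\iota\big)\\&\le\mathbb P\big(|\square F_0|\le2^p\delta_d+u\big)+u^{-1}\,\mathbb E|\square(F-F_0)|.\end{aligned}$$
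Since $u$ is arbitrary, it suffices to show that $\square F_0$ converges in law to a nondegenerate Gaussian, under the joint randomness of $W_0,x^0,x^1$.

Given the inputs, $\square F_0=N^{-1/2}\sum_ja_jY_j$, where
$$Y_j=\sum_\iota(-1)^{|\iota|}\sigma(w_j(0)\cdot x^\iota).$$
The $Y_j$ are i.i.d. and centered, with bounded third absolute moments. The Gram matrix of the $2p$ block vectors converges in probability to $I/p$. So $\mathrm{Var}(Y_j)$ converges to the variance of
$$\sum_\iota(-1)^{|\iota|}\sigma\big(z_1^{\iota_1}+\dots+z_p^{\iota_p}\big),$$
where the $z_l^0,z_l^1$ are independent $\mathcal N(0,1/p)$ variables.

This variance is positive. Otherwise all $p$-th order differences of $\sigma$ would vanish, and $\sigma$ would be a polynomial. The Berry–Esseen theorem now gives the Gaussian limit, and (S.8) follows.

#### B.3.4 Test error and test loss

If the whole orbit of $x$ is classified correctly, then $|F(x)|\le2^k|\Pi F(x)|$. By (S.7) and (S.8), the fraction of such orbits is at most
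$$\mathbb P_x(|F|\le\delta_d)+2^k\delta_d^2=o(1).$$
Every other orbit contains an error, so the test error is at least $2^{-k}-o(1)$.

For the loss, we use $\ell(m)=\log2+\log\cosh(m/2)-m/2$. Convexity gives $\log\cosh(\alpha u)\ge\alpha\log\cosh u$ for $\alpha\ge1$. Hence, for large $d$,
$$L_{\rm test}-\log2\ge\alpha\Big(\mathbb E\log\cosh\frac F2-\frac12\mathbb E[yF]\Big)\ge\alpha\Big(\frac{\delta_d^2}{10}-\frac{\delta_d^3}2\Big)>0 .$$
Together with Section B.2, this proves Theorem 4.3. ∎

## C Proof of Theorem 5.2

### C.1 Uniform Bounds

Put $S(W)=\beta\sum_j\|w_j\|/\sqrt d$, so that $\|f(\cdot\,;W)\|_{\mathcal B}\le S(W)$. We claim that, with probability at least $1-1/n$, for all $W$ and $g$,
$$\frac{\mu_0}2S(W)\le\bar\Omega(W)\le\frac2{\mu_0}S(W), \tag{S.9}$$
$$|L_{\rm test}(g)-L_{\rm train}(g)|\le C_0\,\vartheta\,(1+\|g\|_{\mathcal B}), \tag{S.10}$$
where $C_0$ is an absolute constant.

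The functions $\sigma(u\cdot x)$ with $\|u\|\le1$ are bounded by $1$ and have Rademacher complexity at most $n^{-1/2}$. By bounded differences, $P_a(u)$ is within $O(\vartheta/\sqrt d)$ of its mean, uniformly in $u$, except with probability $n^{-10}$. Assumption 5.1 then gives (S.9), provided that $C_1$ is large enough.

The ball $\|g\|_{\mathcal B}\le r$ is bounded by $r\sqrt d$ and has Rademacher complexity at most $2r\sqrt{d/n}$. For a fixed $1$-Lipschitz loss, the deviation on this ball is therefore $O(r\vartheta)$, except with probability $n^{-10}$. Applying this to $\ell$ at the dyadic radii $1\le r\le2/\vartheta$ proves (S.10) for $\|g\|_{\mathcal B}\le1/\vartheta$.

For larger norms, apply the same bound with $r=1$ to the homogeneous loss $\max(-m,0)$, and rescale. That loss differs from $\ell$ by at most $1\le\vartheta\|g\|_{\mathcal B}$, which completes the proof of (S.10).

From now on, we fix a sample satisfying (S.9) and (S.10).

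### C.2 Derivation of Part (a)

Whenever $\|W_t\|\le\kappa$, formula (3) holds and $\|G\|\le\alpha$. Homogeneity and $m\,c(m)\le1$ give
$$\langle G,W_t\rangle=-(1-q)\,m\,c(m)+q\,\omega\,\Omega(W_t)\ge-1+\frac q2\,\Omega(W_t).$$
Since $\eta\alpha^2\le1$,
$$\|W_{t+1}\|^2\le\|W_t\|^2+3\eta-\eta q\,\Omega(W_t).$$
By induction, $\|W_t\|^2\le4\eta T\le\kappa^2$ for all $t\le T$. Summing the inequality and taking expectations gives
$$\frac1T\sum_{t<T}\mathbb E\,\bar\Omega(W_t)\le\frac4q.$$
Part (a) follows from (S.9) and (S.10). ∎

### C.3 Derivation of Part (b)

Set $V=\beta W$. In these variables, the network is $\sum_ja_j\sigma(v_j\cdot x)$, and $J$ does not depend on $\alpha$. The learning rate becomes $\eta'=\eta\beta^2$, and the noise becomes $\sqrt{2\eta'\tau}\,Z_t$.

#### C.3.1 Near-minimizers of $J$ generalize

Take $C_1\ge2C_0/\mu_0$. Then (S.9) and (S.10) give, for every $V$,
$$(1-q)L_{\rm test}(V)\le J(V)+C_0\vartheta .$$

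Let $g$ be represented by a measure with Jordan decomposition $\nu_{+1}-\nu_{-1}$. Write $r_a$ for the mass of $\nu_a$, and put $r=r_{+1}+r_{-1}$. Draw $u_j$ independently from $\nu_{a_j}/r_{a_j}$, and set $v_j=2r_{a_j}\sqrt d\,u_j/N$. If $r_{a_j}=0$, set $v_j=0$.

The resulting network has $S=r$. Its expected squared $L^2$ distance from $g$ is at most $2dr^2/N$. Since $N\ge n$, (S.9) and (S.10) imply
$$\min J\le(1-q)L_{\rm test}(g)+O\big(\vartheta(1+r)\big).$$
As $q\le1/2$, the inequality in (b) holds everywhere on the open set
$$\mathcal G=\{V:\ J(V)<\min J+\vartheta\}.$$

#### C.3.2 The limiting diffusion reaches $\mathcal G$

The function $J$ is Lipschitz, and it is smooth outside finitely many hyperplanes. By (S.9) and homogeneity, there is $c_1>0$ with
$$J(V)\ge c_1\|V\|,\qquad\langle\nabla J(V),V\rangle\ge c_1\|V\|-1 .$$
The first inequality shows that $\pi_\tau\propto e^{-J/\tau}$ is a probability measure and that $\pi_\tau(\mathcal G)\to1$ as $\tau\to0$. Fix $\tau$ with $\pi_\tau(\mathcal G)\ge1-\delta/5$.

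Consider the diffusion
$$dV=-\nabla J(V)\,ds+\sqrt{2\tau}\,d\mathsf B_s. \tag{S.11}$$
Its drift is bounded, so Girsanov's theorem gives a unique weak solution. It is reversible with respect to $\pi_\tau$. Its time-one transition density is bounded below on compact sets, by the Gaussian bounds for uniformly elliptic equations with bounded coefficients (Aronson, 1968).

Put $\Psi(V)=\exp\big(\theta\sqrt{1+\|V\|^2}\big)$ with $\theta=c_1/(2\tau)$. The generator $\mathcal A$ satisfies
$$\frac{\mathcal A\Psi}{\Psi}\le\tau\theta^2+\theta\,\frac{1+\tau Nd-c_1\|V\|}{\sqrt{1+\|V\|^2}} .$$
The right side tends to $-\theta c_1/2$ at infinity. Hence $\mathcal A\Psi\le-c_2\Psi+c_3$ for positive constants $c_2,c_3$.

Harris' theorem (Hairer & Mattingly, 2011) states that such a drift condition, together with minorization on the sublevel sets of $\Psi$, gives
$$\|\mathrm{Law}(V_s)-\pi_\tau\|_{\rm TV}\le c_4\Psi(V_0)\,e^{-c_5s}.$$
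None of these constants depends on $\alpha$.

We have $\|V_0\|=\beta\|W_0\|$, and the horizon in (b) corresponds to $s_*=M\beta/\sqrt N$. Choose $M$ with $c_5M/\sqrt N>\theta\|W_0\|$. The total variation distance at time $s_*$ then tends to zero as $\alpha\to\infty$.

Moreover, $\Psi(V_s)-c_3s$ is a supermartingale. Optional stopping gives
$$\mathbb P\Big(\sup_{s\le s_*}\|V_s\|\ge2\|V_0\|\Big)\le\big(\Psi(V_0)+c_3s_*\big)\,e^{-2\theta\|V_0\|},$$
which also tends to zero as $\alpha\to\infty$. For all large $\alpha$, the open set of paths
$$\mathcal E=\Big\{V_{s_*}\in\mathcal G,\ \ \sup_{s\le s_*}\|V_s\|<2\|V_0\|\Big\}$$
therefore has probability at least $1-3\delta/5$ under (S.11).

#### C.3.3 From the diffusion to F-GR

Define the *ideal chain* as noisy SGD on $J$, that is, update (3) with $\omega=1$ at every point. Interpolate it with piecewise constant drift and Brownian noise. We show that, for fixed $\alpha$, it converges weakly to (S.11) as $\eta\to0$.

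Its drift is bounded, so the path laws are tight. By Girsanov's theorem, applied conditionally on the sampled indices, their densities with respect to the driftless process are bounded in $L^2$. Every limit point is thus absolutely continuous with respect to that process. In particular, it spends zero time on the discontinuity set of $\nabla J$.

The accumulated difference between the sampled drift and $-\nabla J$ is a martingale with variance $O(\eta's_*)$, which vanishes in the limit. Every limit point therefore solves (S.11), and uniqueness gives the convergence. Since $\mathcal E$ is open, it has probability at least $1-4\delta/5$ under the ideal chain for small $\eta$.

Finally, consider the chain that uses F-GR while $\|V\|\le2\|V_0\|$, and the ideal update elsewhere. Inside this ball, $\|W\|\le\kappa$. By Lemma 3.1, the two drifts differ by at most $\sqrt N\,e^{-\beta\kappa}$. The relative entropy between the two path laws is thus at most
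$$\frac{\eta'T\,N\,e^{-2\beta\kappa}}{4\tau}.$$
This tends to zero as $\alpha\to\infty$, uniformly for $\eta'\le1$. By Pinsker's inequality, $\mathcal E$ has probability at least $1-\delta$ under this chain. On $\mathcal E$, the chain coincides with noisy F-GR, which proves (b). ∎

### C.4 Application to Parities

Let $k\ge4$ be even and $\zeta=1$. Each class is symmetric under $x\mapsto-x$. Given the label, $w\cdot x$ has second moment $\|w\|^2/d$ and fourth moment at most $6\|w\|^4/d^2$. Hölder's inequality gives
$$\mathbb E\big[|w\cdot x|\ \big|\ y\big]\ge\frac{\|w\|}{\sqrt{6d}}.$$
So Assumption 5.1 holds with $\mu_0=1/10$.

For $t$ uniform on $\{\pm1\}^k$, the substitution $t_l\mapsto t_lb_l$ shows that
$$\mathbb E_t\Big[t_1\cdots t_k\ \sigma\Big(\sum_{l\le k}t_lb_l\Big)\Big]=A_k\,y,\qquad A_k=\mathbb E_t\Big[t_1\cdots t_k\ \sigma\Big(\sum_lt_l\Big)\Big].$$
On the even integers, the second difference of $\sigma$ with step $2$ equals $2$ at the origin and $0$ elsewhere. Hence
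$$|A_k|=2^{1-k}\binom{k-2}{k/2-1}\ne0.$$

The label therefore has variation norm $O_k(1)$. Taking $g=y\log(1/\vartheta)$ in Theorem 5.2(b) gives test loss $O_k\big(\vartheta\log(1/\vartheta)\big)$. ∎
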